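\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Sample--Memory Trade-off of Online Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-sparse vector in $\R^p$ can be recovered to any precision from $O(s)$ Gaussian measurements, provided the measurements are stored. We determine how many are needed when an online algorithm can keep only $W$ words, where a word has as many bits as the requested precision. At high precision, the answer is
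\[
s+\min\{s^2,\ s^2p/W\}.
\]
This is tight up to absolute constants, except for a factor $\log s$ in a window around $W=p$. The lower bound applies to every algorithm, even with noiseless responses and identity covariance. As a consequence, for $W\gtrsim p+s\log p$, the shortest burn-in after which an online estimator can attain the rate $\sigma\sqrt{s\log p/t}$ at every signal-to-noise ratio is $s+s^2p/W$, up to logarithms. Linear memory thus forces a burn-in that is nearly quadratic in the sparsity, and matching the offline sample size requires enough memory to store an initial batch.
\end{abstract}

\section{Introduction}

Consider the sparse linear model
\begin{equation}\label{eq:model}
y_t=x_t^\top\beta^*+\sigma\xi_t,\qquad x_t\sim N(0,I_p),\quad \xi_t\sim N(0,1),\qquad \|\beta^*\|_0\le s,\quad\|\beta^*\|_2\le1,
\end{equation}
where all $x_t$ and $\xi_t$ are independent. The offline LASSO has error $O(\sigma\sqrt{s\log p/t})$ as soon as $t\gtrsim s\log p$. This sample size depends neither on the signal-to-noise ratio nor on the sizes of the individual coefficients. In the limit $\sigma\to0$, the guarantee becomes exact recovery.

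Online methods give up part of this guarantee or pay for it in memory. First-order methods keep $O(p)$ numbers, but their burn-in grows with $\log(1/\sigma)$. The method of Fan et al.\ (2018) fixes a support after an initial batch, and needs a minimal signal strength. The Online Linearized LASSO of Yang, Yan, Zhu and Sun (2022) removes that condition. Its initial batch has size $t_0\asymp s^2\log p$ whatever $\beta^*$ is, and it keeps $O(pt_0+p^2)$ numbers.

This raises the question of what a signal-independent guarantee must cost. \emph{Does an initial batch have to be stored, and how long must the burn-in be if it is not?} We answer this for all algorithms.

The obstruction comes from two tasks that block each other. Suppose that half of the nonzero coefficients are large, and that the others lie at $L$ widely separated magnitudes. To locate a small coefficient, the algorithm must first know the large ones to a comparable precision. To refine the large ones further, it must subtract the column of that small coefficient. But it did not know which column to keep when the data went by. Unless it kept all columns accurately, it needs order $s$ fresh samples at each of the $L$ magnitudes.

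\textbf{Contributions.} Let $2^{-\Lambda}$ be the target accuracy and let the memory be $W\Lambda$ bits.
\begin{enumerate}
\item[(i)] We prove that for large $\Lambda$ every online algorithm needs $\Omega(s\min\{sp/W,\,s/\log s\})$ samples, and $\Omega(s^2)$ samples if $W\le p/\sqrt s$ (Theorems~\ref{thm:lower} and~\ref{thm:main}). The main new step is a coupling that keeps the small coefficients hidden even when the memory far exceeds the entropy of the support.
\item[(ii)] We give a mixed-precision algorithm that uses $O(s+\min\{s^2,s^2p/W\})$ samples. A polynomial-time version loses a factor $\log^2p$ (Proposition~\ref{prp:upper}).
\item[(iii)] We deduce the optimal signal-independent burn-in for noisy online sparse regression, up to logarithms (Corollary~\ref{crl:burn}).
\end{enumerate}

\subsection{Related Work}

\textbf{Statistical perspective:} Sparse estimators with $O(p)$ memory were developed by Agarwal et al.\ (2012), Steinhardt et al.\ (2014) and Juditsky et al.\ (2023). Their bounds involve the size of the initial error. Recent work closer to Yang et al.\ (2022) includes Yang and Sun (2026) and Gao et al.\ (2026). Steinhardt and Duchi (2015) proved a memory-dependent minimax lower bound for sparse regression. It improves on the ordinary minimax bound only below $p$ bits, and it vanishes with the noise.

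\textbf{Memory perspective:} Following Raz (2016), Sharan et al.\ (2019) showed that dense Gaussian regression in dimension $d$ with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ samples for small accuracy $\epsilon$. OpenAI (2026a,b) improved this to $\Omega(d\log(1/\epsilon))$ for $O(d^2)$ bits and exact responses. These are the closest results to ours. Applied to a fixed support, they concern $O(s^2)$ bits of memory. When $p\gg s^2$, no fixed support is hard for a linear-memory algorithm, which can store the whole restricted system.

Brown et al.\ (2022) obtained a lower bound of the same hyperbolic shape as ours for sparse linear classification, using a specially constructed distribution of examples. Garg et al.\ (2026) and Pensia et al.\ (2026) treat sparse detection problems. We know of no earlier lower bound that forces superlinear memory in model \eqref{eq:model} when $p\gg s^2$.

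\textbf{Techniques:} The moment calculation in Lemma~\ref{lm:list} adapts the independent-copy expansion of Sharan et al.\ (2019) and OpenAI (2026a,b). Its counting step is a robust form of an argument of Odlyzko (1988). Lemma~\ref{lm:smooth} uses the classical Fourier approach to projections (Mattila, 2015). A potential that trades depth against remaining information, as in Lemma~\ref{lm:front}, also appears in OpenAI (2026c). Our algorithm is a sparse version of iterative refinement (Wilkinson, 1963).

\section{From Stored Data to Bounded Memory}

\textbf{Notation.} The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant. Logarithms are natural unless a base is shown. Throughout, $2\le s\le p$ and $p\ge C$.

\begin{defi}
A \emph{$b$-bit online algorithm} has a state that takes at most $2^b$ values. The next state is an arbitrary Borel function of the time, the current state, the current pair $(x_t,y_t)$, and a random seed independent of the data. The output is a function of the final state and the seed.

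Let $T^*(b,\Lambda)$ be the least number of samples from which some $b$-bit algorithm achieves $\|\hat\beta-\beta^*\|_2\le2^{-\Lambda}$ with probability at least $2/3$, for every $\beta^*$ in \eqref{eq:model} with $\sigma=0$.
\end{defi}

Only what is carried from one observation to the next is charged. We call $W=b/\Lambda$ the number of \emph{words}. Counting exact real registers would be meaningless here, because one real number can encode the entire sample. An algorithm can add noise to its own responses, so lower bounds on $T^*$ also hold for every $\sigma>0$.

\subsection{Algorithm}

As in the Online Linearized LASSO, we expand around the current estimate $\tilde\beta$. The residual $y_t-x_t^\top\tilde\beta$ is computed accurately when the observation arrives. After that, $x_t$ only multiplies the small vector $\beta^*-\tilde\beta$, so a rough copy of it suffices.

\medskip
\noindent\textbf{Algorithm 1 (mixed-precision refinement).} Fix a batch size $n_0$ and precisions $q_1\le q_2$. Start from $\tilde\beta=0$ and repeat the following round.
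\begin{enumerate}
\item \emph{Local step.} Read $n_0$ samples. Store their residuals, and store the covariates in the support of $\tilde\beta$ to $q_2$ binary places. Add to $\tilde\beta$ the least squares fit of the residuals on these columns.
\item \emph{Global step.} Read $n_0$ more samples. Store their residuals $\tilde y$, and store all covariates to $q_1$ binary places in a matrix $\tilde X$. Compute a correction $\hat\delta$, and replace $\tilde\beta$ by $\tilde\beta+\hat\delta$ with all but its $s$ largest entries in absolute value set to zero.
\end{enumerate}
The \emph{exhaustive version} has $n_0=10s$ and minimizes $\|\tilde y-\tilde X\delta\|_2$ over $2s$-sparse $\delta$. The \emph{convex version} has $n_0=\lceil Cs\log p\rceil$ and uses the square-root LASSO (Belloni et al., 2011):
\begin{equation}\label{eq:sqrt}
\hat\delta\in\argmin_{\delta\in\R^p}\Big\{n_0^{-1/2}\|\tilde y-\tilde X\delta\|_2+\lambda\|\delta\|_1\Big\},\qquad\lambda=\frac1{100\sqrt s}.
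\end{equation}

\subsection{Allocation of Memory}

Suppose $\Lambda\ge\log p$. Residuals and estimates are kept to $\Lambda'=\lceil\Lambda+C\log p\rceil$ binary places, and all stored numbers are clipped at $\pm p^C$. When $q_1\ge\log p$, the state has $O(n_0pq_1+n_0sq_2+n_0\Lambda)$ bits. Given a budget $b$, we therefore take
\[
q_1=\lfloor cb/(n_0p)\rfloor,\qquad q_2=\lfloor cb/(n_0s)\rfloor .
\]

\section{Theory}

We begin with the guarantee for Algorithm 1. All proofs are in the appendix.

\begin{prp}\label{prp:upper}
Suppose $\sigma\le1$, $\Lambda\ge\log p$ and $b\ge Cn_0(p\log p+\Lambda)$. Either version of Algorithm 1 uses at most $b$ bits. After
\[
Cn_0\big(1+\min\{s,\ n_0p/W\}\big)
\]
samples, its error is at most $2^{-\Lambda}+p^C\sigma$ with probability at least $1-1/p$. The convex version runs in time polynomial in $b$.
\end{prp}

For the lower bound, fix integers $L$ and $k$ such that
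\begin{equation}\label{eq:cond}
L\ge C,\qquad k\ge16,\qquad kL\le s/2,\qquad \Lambda\ge CL^2\log L\log p,\qquad W\le sp\,L^{-1-8/k}.
\end{equation}
Set
\[
d=\lfloor s/2\rfloor,\quad r=\lceil\log_2L\rceil,\quad H=8L,\quad S=10rH,\quad A=\lfloor2^{\Lambda/(2LS)}\rfloor,\quad B=A^S,\quad D=d\log A.
\]
Then $A\ge p^{20}$ and $B^{2L}\le2^\Lambda\le B^{4L}$.

\textbf{The prior.} Among the last $p-d$ coordinates, fix $k$ disjoint groups of size $\lfloor(p-d)/k\rfloor$. Let $\cV\subset\{0,1\}^{p-d}$ consist of the vectors with exactly one nonzero entry in each group and none elsewhere. Draw $\theta$ uniformly from $[0,1)^d$ and $v_1,\dots,v_L$ uniformly from $\cV$, all independently. Put
\begin{equation}\label{eq:prior}
\beta=(\theta,u),\qquad u=\sum_{l=1}^LB^{-l}v_l .
\end{equation}
The vector $\beta^*=\beta/p$ is admissible in \eqref{eq:model}. We rescale the responses and work with $\beta$.

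For an integer \emph{scale} $\tau\ge0$, let $Q_\tau=Q_\tau(\theta)$ be the half-open grid cube of side $A^{-\tau}$ that contains $\theta$. We say that this cube has \emph{depth} $\tau$. \emph{Level} $l$ consists of the scales $lS\le\tau<(l+1)S$. It is divided into $10r$ \emph{windows} of $H$ consecutive scales. The part of the signal above level $l$ is
\[
Z_l=(Q_{lS},v_1,\dots,v_{\min\{l,L\}}).
\]

\textbf{The transcript.} It suffices to bound the average success probability for each fixed seed, so let the algorithm be deterministic. Put
\[
a=1/1280,\qquad n=\lfloor d/100\rfloor,\qquad N=\lfloor aL/1000\rfloor .
\]
Split the first $Nn$ samples into blocks $(X_i,Y_i)$, where $X_i\in\R^{n\times p}$ and $Y_i=X_i\beta$. Let $M_i$ be the state after block $i$, and let $\Pi_i=(M_1,\dots,M_i)$. An expression such as $\PP(\Pi_i\mid Z_l)$ denotes a conditional mass function evaluated at the realized values. Define
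\[
\Delta_i(l)=\log\frac{\PP(\Pi_i\mid\beta)}{\PP(\Pi_i\mid Z_l)},\qquad
\gamma_i(\tau)=\max_{0\le t\le i}\log\big(A^d\,\PP(Q_{\tau+1}\mid Q_\tau,\Pi_t)\big).
\]
The first quantity measures what the transcript reveals about $\beta$ beyond $Z_l$. The second measures what it has revealed about one digit of $\theta$. The term $t=0$ shows that $\gamma_i(\tau)\ge0$.

\begin{defi}
A scale $\tau$ is \emph{marked} at time $i$ if $\sum_{j=0}^{h-1}\gamma_i(\tau+j)>Dh/4$ for some $h\ge1$. A window is \emph{dirty} if more than $H/4$ of its scales are marked, and \emph{clean} otherwise. A level is \emph{good} if at least $9r$ of its windows are clean.
\end{defi}

Marks are functions of $(\Pi_i,\theta)$, and they persist as $i$ increases. If $\tau$ is unmarked at time $i$, then
\begin{equation}\label{eq:unmarked}
\PP(Q_{\tau+h}\mid Q_\tau,\Pi_i)\le A^{-3dh/4}\qquad\text{for all }h\ge1 .
\end{equation}

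Our first lemma is the only one that uses the memory bound. It says that a block yields little information unless $v_{l+1}$ lies in a short list.

\begin{lemma}\label{lm:list}
Let $G=65s\log B$. For each $i<N$ and $l<L$, there is a set $\cL\subset\cV$, determined by $(\Pi_i,Z_l,X_{i+1},Y_{i+1})$, such that $|\cL|\le L^{-8}|\cV|$ and
\[
\PP\big(\Delta_{i+1}(l)-\Delta_i(l)>G,\ v_{l+1}\notin\cL\big)\le3p^2/A .
\]
\end{lemma}

We must show that $v_{l+1}$ avoids this list. Its entropy is at most $k\log p$, far less than $G$, so a bound on the total information does not help. We use instead that random projections of a well-spread distribution are insensitive to small shifts.

\begin{lemma}\label{lm:smooth}
Let $\mu$ and $\mu'$ be absolutely continuous probability measures on $[0,1)^d$. Suppose that each gives mass at most $A^{-dh/2}$ to every cube of depth $h\ge1$, and that they agree on all cubes of depth $3$. Let $u,u'\in\R^{p-d}$ satisfy $\|u-u'\|_2\le pA^{-3}$. For a standard Gaussian $X\in\R^{n\times p}$, let $f$ and $f'$ be the densities, given $X$, of $X(\theta,u)$ and $X(\theta',u')$, where $\theta\sim\mu$ and $\theta'\sim\mu'$. Then
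\[
\E\|f-f'\|_1\le Cp^3/A .
\]
\end{lemma}

By applying Lemma~\ref{lm:smooth} once per block, we can make two signals with different supports produce the same transcript. This gives the key lemma.

\begin{lemma}\label{lm:hide}
Let $i<N$ and $l<L$. Let $\cL\subset\cV$ be any set determined by $(\Pi_i,Z_l,X_{i+1},Y_{i+1})$ with $|\cL|\le L^{-8}|\cV|$. Then
\[
\PP(\text{level $l$ is good at time $i$},\ v_{l+1}\in\cL)\le CL^{-3}.
\]
\end{lemma}

It remains to find a good level at each time. Define the potential
\[
\Phi_i=\min_{l\ge0}\{aDSl+\Delta_i(l)\},
\]
and let $l_i$ be the smallest minimizer. It exists almost surely, since $\Delta_i(l)\ge\log\PP(\Pi_i\mid\beta)>-\infty$.

\begin{lemma}\label{lm:front}
With probability at least $1-CL^2/A$, the following hold for all $i\le N$:
\begin{enumerate}
\item[(i)] $\Phi_i\ge aDS(l_i-1)/2$;
\item[(ii)] if $l_i<L$, then level $l_i$ is good at time $i$.
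\end{enumerate}
\end{lemma}

Together, the lemmas show that $\Phi_i$ grows by at most $G=O(DS)$ per block. The algorithm therefore advances by a bounded number of levels per block on average.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:cond}, and draw $\beta^*=\beta/p$ from \eqref{eq:prior}. Every $b$-bit online algorithm that reads at most $csL$ samples satisfies
\[
\PP\big(\|\hat\beta-\beta^*\|_2\le2^{-\Lambda}\big)\le C/L .
\]
\end{thm}

Choosing $L$ and $k$ and comparing with Proposition~\ref{prp:upper} gives the main result.

\begin{thm}\label{thm:main}
Let $W=b/\Lambda$ and $\omega=1+\min\{s,\ sp/W\}$, and suppose $\Lambda\ge C\omega^2\log^2p$. Then
\[
T^*(b,\Lambda)\ \ge\
\begin{cases}
c\,s\omega&\text{if $W\le p/\sqrt s$ or $W\ge p\log s$,}\\
c\,s\omega/\log s&\text{otherwise.}
\end{cases}
\]
Conversely, $T^*(b,\Lambda)\le Cs\omega$ whenever $b\ge Cs(p\log p+\Lambda)$.
\end{thm}

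We now return to noisy regression. Fix a sufficiently large absolute constant $C_1$. Define the \emph{burn-in} $t_0(W)$ as the least integer with the following property. For every $t\ge t_0(W)$ and $\sigma\in(0,1]$, some online algorithm with $W$ words of $\lceil\log_2(pt/\sigma)\rceil$ bits achieves
\[
\|\hat\beta_t-\beta^*\|_2\le C_1\sigma\sqrt{s\log p/t}
\]
from $t$ samples, with probability at least $2/3$, for every $\beta^*$ in \eqref{eq:model}.

\begin{crl}\label{crl:burn}
If $W\ge C(p+s\log p)$, then
\[
\frac c{\log s}\Big(s+\frac{s^2p}W\Big)\ \le\ t_0(W)\ \le\ C\Big(s+\frac{s^2p}W\Big)\log^3p .
\]
The upper bound is attained in polynomial time.
\end{crl}

\begin{remark}
Corollary~\ref{crl:burn} separates the two memory costs in Yang et al.\ (2022), up to logarithms. In model \eqref{eq:model}, the $p\times p$ matrix is unnecessary. The $sp$ words of an initial batch are necessary for any estimator that matches the offline sample size. With $O(p)$ words, the best possible burn-in has order $s^2$.
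\end{remark}

\begin{remark}
For $\Lambda\ge p\log p$, the condition on $b$ in Theorem~\ref{thm:main} reduces to $W\ge Cs$, which is the order of memory needed to hold the answer. At high precision, increasing the memory from $Cs$ words to $p/\sqrt s$ words therefore saves only a constant factor in samples.
\end{remark}

\begin{remark}
The trade-off is a high-precision phenomenon, and it has to be: thresholded gradient steps reach accuracy $2^{-\Lambda}$ from $O(\Lambda s\log p)$ noiseless samples with $O(p)$ words. Theorem~\ref{thm:lower} forces an overhead of $L$ with about $L^2$ bits of precision. In particular, a quasi-polynomial signal-to-noise ratio suffices to force any polylogarithmic overhead permitted by \eqref{eq:cond}.
\end{remark}

\section{Conclusion}

At high precision, online sparse regression with Gaussian covariates has sample complexity $s+\min\{s^2,s^2p/W\}$, up to a factor of at most $\log s$. Between linear memory and the memory of a stored batch, the product of samples and words is therefore about $s^2p$. The hard instances have no noise and no ill-conditioning.

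Two gaps remain. One is the factor $\log s$ near $W=p$. The other is the range $\Lambda\ll\omega^2\log^2p$, where Theorem~\ref{thm:lower} applies with a smaller $L$ but does not match our upper bounds.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of Results}

For an $n\times p$ matrix $X$, we write $X^{(1)}$ for its first $d$ columns and $X^{(2)}$ for the others.

\subsection{Proof of Proposition~\ref{prp:upper}}

The assumption on $b$ gives $q_1\ge C\log p$ with as large a constant as we need, and the state fits in $b$ bits.

\textbf{Step 1: stability of one batch.} We claim that, with probability $1-O(p^{-7})$, the computed correction satisfies
\begin{equation}\label{eq:stable}
\|\hat\delta-\delta\|_2\le2p^3\|\tilde y-\tilde X\delta\|_2
\end{equation}
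for every $2s$-sparse $\delta$ supported on the stored columns.

Consider first $n_0=10s$. The distance from a column of $X$ to the span of at most $4s-1$ others is the norm of a standard Gaussian vector of dimension at least $6s$. It is below $p^{-2}$ with probability at most $p^{-12s}$. A union bound over at most $p^{4s}$ choices gives $\|Xz\|_2\ge p^{-2}\|z\|_\infty$ for all $4s$-sparse $z$. After rounding, $\|\tilde Xz\|_2\ge p^{-3}\|z\|_2$. Least squares gives $\|\tilde X(\hat\delta-\delta)\|_2\le2\|\tilde y-\tilde X\delta\|_2$, and \eqref{eq:stable} follows for both steps.

For the convex version, Theorem 1 of Raskutti et al.\ (2010) states that, with probability at least $1-Ce^{-cn_0}$,
\[
n_0^{-1/2}\|Xz\|_2\ge\tfrac14\|z\|_2-9\sqrt{\log p/n_0}\,\|z\|_1\qquad\text{for all }z\in\R^p .
\]
Hence $n_0^{-1/2}\|\tilde Xz\|_2+\lambda\|z\|_1\ge\|z\|_2/4$. This handles the local step as before. For the global step, let $z=\hat\delta-\delta$. Optimality in \eqref{eq:sqrt} gives
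\[
n_0^{-1/2}\|\tilde Xz\|_2+\lambda\|z\|_1\le2n_0^{-1/2}\|\tilde y-\tilde X\delta\|_2+2\lambda\sqrt{2s}\,\|z\|_2 ,
\]
and \eqref{eq:stable} follows because $2\lambda\sqrt{2s}<0.03$. Solving \eqref{eq:sqrt} to within $2^{-\Lambda'}$ takes polynomial time and adds only $O(2^{-\Lambda'})$ to the error.

\textbf{Step 2: one round.} We may also assume that all covariate entries and all $\xi_t$ are at most $p$ in absolute value. Put $\eta=\sigma+2^{-\Lambda'}$. Let $\chi(E)$ be the largest $|\beta_j^*|$ not exceeding $E$, or zero if there is none.

Suppose the current error is at most $E$. Then the entries of $\beta^*$ outside the support of $\tilde\beta$ are at most $\chi(E)$ in absolute value. Keeping the $s$ largest entries of a vector at most doubles its distance to $\beta^*$. So by \eqref{eq:stable}, for some $P=p^C$, a local step and a global step started from error $E$ leave errors at most
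\[
P\big(2^{-q_2}E+\chi(E)+\eta\big)\qquad\text{and}\qquad P\big(2^{-q_1}E+\eta\big),
\]
respectively. Since $3P^2\le2^{q_1/2}$, a full round leaves error at most
\[
F(E)=\max\big\{2^{-q_1/2-q_2}E,\ \ 2^{-q_1/2}\chi(E),\ \ 6P\eta\big\}.
\]
All errors stay below a fixed power of $p$, so no clipping occurs.

\textbf{Step 3: the number of rounds.} The map $F$ is nondecreasing and fixes $6P\eta$. Iterate it from $E=1$. Each iteration that does not return $6P\eta$ divides $E$ by at least $2^{q_1/2}$. It also either divides $E$ by at least $2^{q_2}$, or moves $E$ strictly below another nonzero $|\beta_j^*|$. The latter happens at most $s$ times. The value $6P\eta$ is therefore reached within
\[
1+\min\{2\Lambda'/q_1,\ s+\Lambda'/q_2\}\lesssim1+\min\{n_0p/W,\ s\}
\]
rounds, where we used $W\ge n_0$. The choice of $\Lambda'$ gives $6P\eta\le2^{-\Lambda}+p^C\sigma$. A union bound over the $O(s)$ batches completes the proof. \qed

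\subsection{Proof of Lemma~\ref{lm:list}}

Let $K=\lfloor pL^{-8/k}/8\rfloor$. Since $k\le p/(2L)\le pL^{-8/k}/8$, we have $K\ge k$ and $K\ge pL^{-8/k}/16$. By \eqref{eq:cond}, $b/K\le16s\Lambda/L$, and hence
\begin{equation}\label{eq:budget}
2^{b/K}\le B^{64s}.
\end{equation}

\textbf{Step 1: few elements of $\cV$ lie near a subspace.} For a subspace $V\subset\R^{p-d}$ of dimension at most $K$, put
\[
\cL(V)=\{v\in\cV:\dist(v,V)\le1/(5p)\}.
\]
Take a basis matrix of $V$, and a set $I$ of $\dim V$ rows whose determinant is largest in absolute value. By Cramer's rule, $\|z\|_\infty\le\|z_I\|_1$ for all $z\in V$.

Suppose that $v,v'\in\cL(V)$ agree on $I$. Write $v-v'=z+e$ with $z\in V$ and $\|e\|_2\le2/(5p)$. Then $z_I=-e_I$, so $\|v-v'\|_\infty\le2\|e\|_1<1$ and $v=v'$. If $I$ contains $K_j$ coordinates of group $j$, it follows that
\[
|\cL(V)|\le\prod_{j=1}^k(1+K_j)\le(1+K/k)^k .
\]
Each group has at least $p/(4k)$ coordinates. Therefore $|\cL(V)|/|\cV|\le(4(k+K)/p)^k\le L^{-8}$.

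\textbf{Step 2: choice of the subspace.} Condition on $(\Pi_i,Z_l)$, and let $\mu$ be the conditional law of $\beta$. Let $\theta_0$ be a corner of $Q_{lS}$, and put
\[
\beta_0=\Big(\theta_0,\sum_{j\le l}B^{-j}v_j\Big),\qquad\bar u=\sum_{j>l}B^{-j}v_j,\qquad X=X_{i+1},\qquad\bar Y=X(\beta-\beta_0).
\]
The next state is a function $M(X,\bar Y)$. For each state $m$, let
\[
\cH_m=\{\beta:\ \PP(M_{i+1}=m\mid\Pi_i,\beta)>e^G\,\PP(M_{i+1}=m\mid\Pi_i,Z_l)\}.
\]
Markov's inequality gives $\mu(\cH_m)\le e^{-G}$. The event $\Delta_{i+1}(l)-\Delta_i(l)>G$ is the event $\beta\in\cH_{M_{i+1}}$.

For each of the finitely many values $z$ of $\bar u$, restrict $\mu$ to $\cH_m\cap\{\bar u=z\}$ without normalizing. Let $h_{m,z}$ be the density of the image of this measure under $\beta\mapsto X^{(1)}(\theta-\theta_0)$. It exists for almost every $X^{(1)}$ because $\theta$ has a density, and it does not depend on $X^{(2)}$. Also,
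\[
\sum_z\int h_{m,z}\le e^{-G}.
\]
With $w=B^{-l-2}$, define
\[
R(X,y)=\min_V\sum_{z:\,\dist(z,V)>w}h_{M(X,y),z}\big(y-X^{(2)}z\big).
\]
The minimum is over the finitely many subspaces spanned by fewer than $K$ values of $\bar u$. Let $V(X,y)$ be the first minimizer in a fixed order, and set $\cL=\cL(V(X,\bar Y))$.

\textbf{Step 3: a moment bound.} Call $(z_1,\dots,z_K)$ \emph{separated} if each $z_j$ is at distance more than $w$ from the span of its predecessors. Summing first over $z_K$, then over $z_{K-1}$, and so on, shows that
\[
R(X,y)^K\le\sum_m\ \sum_{\text{separated}}\ \prod_{j=1}^Kh_{m,z_j}\big(y-X^{(2)}z_j\big).
\]
A separated tuple has Gram determinant at least $w^{2K}$. The joint density of $(X^{(2)}z_j)_{j\le K}$ is thus at most $w^{-nK}$. Integrating over $X^{(2)}$ gives $\E R(X,y)^K\le2^bw^{-nK}e^{-GK}$. By Jensen's inequality and \eqref{eq:budget},
\[
\E R(X,y)\le w^{-n}B^{-s}\qquad\text{for every }y .
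\]
Integrating over the cube $\|y\|_\infty\le B^{1-l}/2$, we obtain
\[
\PP\big(\beta\in\cH_{M_{i+1}},\ \dist(\bar u,V(X,\bar Y))>w,\ \|\bar Y\|_\infty\le B^{1-l}/2\big)\le B^{3n-s}\le1/A .
\]
Since $\|\beta-\beta_0\|_2\le pB^{-l}$, Markov's inequality shows that $\bar Y$ leaves this cube with probability at most $2p^2/A$. Finally, $\dist(\bar u,V)\le w$ implies $\dist(v_{l+1},V)\le(1+2\sqrt k)/B\le1/(5p)$, so that $v_{l+1}\in\cL(V)$. \qed

\subsection{Proof of Lemma~\ref{lm:smooth}}

Let $\psi(x)=\sin(nx)\sin((n+1)x)/(\pi nx^2)$, a de la Vall\'ee Poussin kernel. Its Fourier transform is the trapezoid equal to $1$ on $[-1,1]$ and $0$ outside $[-2n-1,2n+1]$. The Cauchy--Schwarz inequality gives $\|\psi\|_1\le\sqrt{1+1/n}$. Bernstein's inequality for band-limited functions gives $\|\psi'\|_1\le(2n+1)\|\psi\|_1$.

Put $\kappa(y)=\prod_{j\le n}A^2\psi(A^2y_j)$. Then $0\le\hat\kappa\le1$, and $\hat\kappa(\zeta)=1$ for $\|\zeta\|_2\le A^2$. Moreover,
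\begin{equation}\label{eq:kernel}
\|\kappa\|_1\le2,\qquad\|\kappa(\cdot-z)-\kappa\|_1\le6nA^2\|z\|_1,\qquad\int_{\|y\|_\infty>A}|\kappa|\le2A^{-3}.
\end{equation}

\textbf{High frequencies.} For $0<\epsilon\le1/A$, choose $h\ge1$ with $A^{-h-1}<\epsilon\le A^{-h}$. A ball of radius $\epsilon$ meets at most $3^d$ cubes of depth $h$. Its $\mu$-mass is therefore at most $3^dA^{-dh/2}\le3^d\epsilon^{d/4}$.

Let $g$ be the density of $X^{(1)}\theta$ given $X$. For $\|\zeta\|_2\ge A^2$, taking $\epsilon=\|\zeta\|_2^{-1/2}$ yields
\[
\E|\hat g(\zeta)|^2=\iint e^{-\|\zeta\|_2^2\|\theta_1-\theta_2\|_2^2/2}\,d\mu\,d\mu
\le3^d\|\zeta\|_2^{-d/8}+e^{-\|\zeta\|_2/2}\le2\cdot3^d\|\zeta\|_2^{-d/8}.
\]
Since $n\le d/100$, Plancherel's identity gives $\E\|g-g*\kappa\|_2^2\le C3^dA^{-d/5}$. The expected $L^1$ norm of $g-g*\kappa$ on $[-2A,2A]^n$ is thus at most
\[
(4A)^{n/2}\big(C3^dA^{-d/5}\big)^{1/2}\le1/A .
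\]
With probability at least $1-p^2/A$, every row of $X^{(1)}$ has $\ell_1$ norm at most $A$. Then $g$ is supported in $[-A,A]^n$, and the $L^1$ norm outside $[-2A,2A]^n$ is at most $2A^{-3}$ by \eqref{eq:kernel}. On the remaining event, it is at most $3$. As $f$ is a translate of $g$, we conclude that $\E\|f-f*\kappa\|_1\le Cp^2/A$. The same holds for $f'$.

\textbf{Low frequencies.} Couple $\theta$ and $\theta'$, independently of $X$, so that they lie in the same cube of depth $3$. Then $\|(\theta,u)-(\theta',u')\|_2\le2pA^{-3}$. By \eqref{eq:kernel},
\[
\E\|f*\kappa-f'*\kappa\|_1\le6nA^2\cdot n\cdot2pA^{-3}\le12p^3/A .
\]
The triangle inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:hide}}

Fix $9r$ windows of level $l$. List them from finest to coarsest as $I_j=\{e_j-H,\dots,e_j-1\}$, so that $e_1\le(l+1)S$ and $e_{j+1}\le e_j-H$. We will show that
\begin{equation}\label{eq:fixed}
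\PP(\text{all $I_j$ are clean at time $i$},\ v_{l+1}\in\cL)\le L^{-8}+2^{-9r}+CLp^3/A .
\end{equation}
The right side is at most $CL^{-8}$. There are $\binom{10r}r\le32^r\le32L^5$ choices of windows, so \eqref{eq:fixed} implies the lemma.

We run a second signal, the \emph{twin}, alongside the true one, and make both produce the same data. This is possible while they have a common supply of unmarked scales. When the twin runs short of such scales, we replace it by a conditionally independent copy of the true signal. Symmetry will then limit the number of replacements.

\textbf{Step 1: construction.} Write $v=(v_1,\dots,v_L)$ and $v_{\le l}=(v_1,\dots,v_l)$. The true signal $(\theta,v)$ and its data are never modified. We maintain a twin $(\theta',v')$, with tail $u'$ as in \eqref{eq:prior}, and a scale $\tau$. The marks of the twin at time $t$ are computed from $(\Pi_t,\theta')$ by the same function that computes the true marks from $(\Pi_t,\theta)$.

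The construction moves through checkpoints $(t,j)$, where $0\le t\le i$ and $1\le j\le9r$. At each checkpoint it maintains
\begin{equation}\label{eq:inv}
v'_{\le l}=v_{\le l},\qquad Q_\tau(\theta')=Q_\tau(\theta),\qquad0\le e_j-\tau\le\min\{H,\ 3t+\nu+\nu'\}.
\end{equation}
Here $\nu$ and $\nu'$ count the scales in $[\tau,e_j)$ that are marked at time $t$ for $\theta$ and $\theta'$, respectively. We start at $(0,1)$ with $\tau=e_1$, $\theta'=\theta$, and fresh independent $v'_{l+1},\dots,v'_L$. At checkpoint $(t,j)$ there are three cases.

\emph{(a) $I_j$ is dirty for $\theta$.} Abort.

\emph{(b) $I_j$ is clean for $\theta$ and dirty for $\theta'$.} Call this event $\mathcal E_{t,j}$. If $j=9r$, abort. Otherwise, draw a new twin from the conditional law of $(\theta,v)$ given $\mathcal E_{t,j}$ and $(\Pi_t,Q_{e_{j+1}},v_{\le l})$, using fresh randomness. Set $\tau=e_{j+1}$ and move to $(t,j+1)$. Then \eqref{eq:inv} holds.

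\emph{(c) $I_j$ is clean for both.} Let $\tau^+$ be the largest scale in $I_j$ that is at most $\tau-3$ and is unmarked for both signals. It exists, since otherwise \eqref{eq:inv} would give $H\le3t+2+H/2$, which contradicts $H=8L$ and $t<L$. Let $\nu_+$ and $\nu'_+$ be the two numbers of marks in $[\tau^+,e_j)$ at time $t$. Every scale in $(\tau^+,\tau-3]$ is marked for at least one signal, so
\begin{equation}\label{eq:newinv}
e_j-\tau^+\le3(t+1)+\nu_++\nu'_+ .
\end{equation}
Condition on reaching case (c) at $(t,j)$, and on the finitely-valued variable
\[
\Omega=\big(\Pi_t,\ \tau^+,\ Q_{\tau^+},\ v,\ v',\ \nu_+,\ \nu'_+\big).
\]
Let $\mu$ and $\mu'$ be the conditional laws of $\theta$ and $\theta'$. Reveal the true block $(X,Y)=(X_{t+1},Y_{t+1})$. Let $f$ and $f'$ be the densities of $X(\theta,u)$ and $X(\theta',u')$ under $\mu$ and $\mu'$, given $X$. The measure $\mu$ is absolutely continuous because we conditioned on an event of positive probability. The same holds for $\mu'$ by the symmetry proved inductively in Step 2.

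Abort with probability $1-\min\{1,f'(Y)/f(Y)\}$. Otherwise, redraw $\theta'$ from $\mu'$ conditioned on $X(\theta',u')=Y$, and set $\tau=\tau^+$. If $t=i$, finish. If $t<i$, move to $(t+1,j)$.

The redrawn twin almost surely has the same cube $Q_{\tau^+}$ and the same count $\nu'_+$. Marks persist, so \eqref{eq:newinv} gives \eqref{eq:inv} at the next checkpoint. Given $\Omega$ and $X$, the sub-probability law of $(Y,\theta,\theta')$ after this step is
\begin{equation}\label{eq:joint}
\min\{f(y),f'(y)\}\,dy\ \mu(d\theta\mid X,y)\ \mu'(d\theta'\mid X,y).
\end{equation}

\textbf{Step 2: replacements rarely run out.} Consider the sub-probability law of $(\Pi_t,\tau,(\theta,v),(\theta',v'))$ on the event that checkpoint $(t,j)$ is reached. We claim that it is invariant under exchanging the two signals.

This holds at $(0,1)$. For arrivals through case (b), the two signals are conditionally independent and identically distributed. For arrivals through case (c), it follows by induction, because the condition for case (c), the rule for $\tau^+$ and the law \eqref{eq:joint} are all symmetric. This proves the claim.

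Consequently, the construction leaves window $j$ with only the twin dirty exactly as often as it aborts there with only the true signal dirty. These two events are disjoint, and both require reaching window $j$. Thus case (b) occurs in window $j$ with at most half the probability of reaching that window. An abort in case (b) therefore has probability at most $2^{-9r}$.

\textbf{Step 3: aborts in case (c) are rare.} Fix $t$. Let $\mathcal F$ be the event that case (c) occurs at $(t,j)$ with a specified value of $\Omega$. Let $\pi$ and $Q$ be the transcript and cube in that value. Call $\mathcal F$ \emph{rare} if
\[
\PP(\mathcal F\mid\Pi_t=\pi,\ \theta\in Q)<A^{-d/4}.
\]
The tuple $(j,\tau^+,v,v',\nu_+,\nu'_+)$ takes at most $p^sS^4$ values. Summing over these values and over $(\pi,Q)$, the rare events have total probability at most $p^sS^4A^{-d/4}\le1/A$.

On $\mathcal F$, the scale $\tau^+$ is unmarked for $\theta$. If $\mathcal F$ is not rare, then \eqref{eq:unmarked} shows that every cube of depth $\tau^++h$, with $h\ge1$, has $\mu$-mass at most
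\[
A^{-3dh/4}A^{d/4}\le A^{-dh/2}.
\]
By Step 2, the same bound holds for $\mu'$ outside events of total probability at most $1/A$.

The measures $\mu$ and $\mu'$ agree on cubes of depth $\tau^++3$, by \eqref{eq:inv}. Also, $\|u-u'\|_2\le pB^{-l-1}\le pA^{-\tau^+-3}$. After translating $Q$ and scaling by $A^{\tau^+}$, Lemma~\ref{lm:smooth} applies. Since $X_{t+1}$ is independent of the construction so far, the conditional abort probability is $\frac12\E\|f-f'\|_1\le Cp^3/A$. Summing over $t$, an abort in case (c) has probability at most $CLp^3/A$.

\textbf{Step 4: a finished run hides $v_{l+1}$.} Define a reference chain that contains only a twin and a transcript. It starts at $(0,1)$ with a twin drawn from the prior, and acts as follows at $(t,j)$.
\begin{itemize}
\item If $I_j$ is dirty for the twin, the chain applies the replacement kernel of case (b) to $(\Pi_t,Q_{e_{j+1}}(\theta'),v'_{\le l})$ and moves to $(t,j+1)$. If $j=9r$, it is killed instead. The kernel is defined arbitrarily at inputs of probability zero.
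\item Otherwise, it draws a fresh $X$ and feeds $(X,X(\theta',u'))$ to the algorithm. It then moves to $(t+1,j)$, or finishes if $t=i$.
\end{itemize}
The replacement kernels are fixed, so this chain does not involve the realized value of $v_{l+1}$.

Fix $z\in\cV$. We claim that at each checkpoint, the sub-probability law of $(\Pi_t,\theta',v')$ in our construction, restricted to $\{v_{l+1}=z\}$, is at most $|\cV|^{-1}$ times its sub-probability law in the reference chain.

Equality holds at the start. In case (b), both processes apply the same kernel, because \eqref{eq:inv} lets us read its inputs from the twin. In case (c), the variable $\Omega$ contains $v$. The $(Y,\theta')$-marginal of \eqref{eq:joint} is at most $f'(y)\,dy\,\mu'(d\theta'\mid X,y)$, which is the result of one reference step applied to $\mu'$. Summing over the values of $\Omega$ with $v_{l+1}=z$ preserves the bound, even when the new block $(X,Y)$ is recorded as well. Aborts only remove mass. This proves the claim.

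When the construction finishes, $\tau\ge lS$, so $Z_l$ can be read from the twin. The list $\cL$ is then a function of the twin, the transcript and the last block. Therefore
\[
\PP(\text{finish},\ v_{l+1}\in\cL)\le\frac1{|\cV|}\sum_{z\in\cV}\PP_{\rm ref}(\text{finish},\ z\in\cL)\le L^{-8}.
\]
If all $I_j$ are clean for $\theta$ at time $i$, they were clean at earlier times, so case (a) never occurs. Together with Steps 2 and 3, this proves \eqref{eq:fixed}. \qed

\subsection{Proof of Lemma~\ref{lm:front}}

Since $L\ge C$ and $d\ge L$, we have $e^{aD}\ge A^2$.

(i) The reciprocal of a likelihood ratio has expectation at most one, so $\E e^{-\Delta_i(l)}\le1$. By Markov's inequality, $\Delta_i(l)\ge-aDS(l+1)/2$ for all $i\le N$ and $l\ge0$, except with probability at most $2L/A$. Taking $l=l_i$ gives (i).

(ii) Fix $i\le N$, $l<L$ and $h\ge1$, and let $J=\{lS,\dots,(l+h)S-1\}$. For a map $t:J\to\{0,\dots,i\}$, consider
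\[
\PP(Z_{l+h}\mid Z_l)\prod_{\tau\in J}A^d\,\PP(Q_{\tau+1}\mid Q_\tau,\Pi_{t(\tau)}).
\]
Given $(\Pi_i,Z_l)$, this sums to at most one over the possible values of $Z_{l+h}$. Its ratio to
\[
\PP(Z_{l+h}\mid Z_l,\Pi_i)=\PP(Z_{l+h}\mid Z_l)\,e^{\Delta_i(l)-\Delta_i(l+h)}
\]
therefore has expectation at most one. There are at most $L^{Sh}$ maps $t$, so
\[
\E\exp\Big(\sum_{\tau\in J}\gamma_i(\tau)-\Delta_i(l)+\Delta_i(l+h)\Big)\le L^{Sh}.
\]
The exponent exceeds $aDSh$ with probability at most $A^{-Sh}$. Except with probability $CL^2/A$, this happens for no triple $(i,l,h)$.

Now suppose $l=l_i<L$. Minimality gives $\Delta_i(l)-\Delta_i(l+h)\le aDSh$, and hence
\begin{equation}\label{eq:sum}
\sum_{\tau=lS}^{(l+h)S-1}\gamma_i(\tau)\le2aDSh\qquad\text{for all }h\ge1 .
\end{equation}
Take the first marked scale of level $l$, and an interval starting there on which $\gamma_i$ has average above $D/4$. Repeat with the first marked scale of the level that is not yet covered. This gives disjoint intervals that cover all marked scales of the level. If their total length is $\ell$, they lie in $[lS,lS+S+\ell)$.

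Since $\gamma_i\ge0$, \eqref{eq:sum} yields $D\ell/4\le2aD(2S+\ell)$, so $\ell\le32aS$. The number of dirty windows is at most $4\ell/H\le1280ar=r$. Thus level $l$ is good. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Lemma~\ref{lm:hide} to the lists of Lemma~\ref{lm:list}, and take a union bound over the at most $L^2$ pairs $(i,l)$. With probability at least $1-C/L$, the conclusions of Lemma~\ref{lm:front} hold, and
\begin{equation}\label{eq:gain}
\Delta_{i+1}(l)-\Delta_i(l)\le G\quad\text{whenever $i<N$, $l<L$ and level $l$ is good at time $i$.}
\end{equation}
We work on this event. Note that $G\le200DS$.

We show by induction that $\Phi_i\le iG$ for all $i\le N$. We have $\Phi_0=0$. If $\Phi_i\le iG$, then Lemma~\ref{lm:front}(i) gives
\[
l_i\le1+400N/a<L,
\]
so level $l_i$ is good at time $i$. If $i<N$, then \eqref{eq:gain} gives
\[
\Phi_{i+1}\le aDSl_i+\Delta_{i+1}(l_i)\le\Phi_i+G .
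\]
In particular, some scale $\tau<LS$ is unmarked at time $N$. By \eqref{eq:unmarked},
\begin{equation}\label{eq:final}
\PP(Q_{LS}\mid\Pi_N)\le\PP(Q_{\tau+1}\mid Q_\tau,\Pi_N)\le A^{-3d/4}.
\end{equation}

A successful algorithm locates $\theta$ to within $p2^{-\Lambda}\le A^{-LS}$. Then $Q_{LS}$ is one of at most $3^d$ cubes determined by $\Pi_N$. Success and \eqref{eq:final} thus occur together with probability at most $3^dA^{-3d/4}\le1/L$. Since $Nn\ge csL$, the theorem follows. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{crl:burn}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prp:upper} with $n_0=10s$ and $\sigma=0$.

For the lower bound, we first note that $T^*\ge s$. Draw $\beta^*$ from $N(0,I_s/(100s))$ on a fixed support. It is admissible with probability at least $0.99$. Fewer than $s$ samples leave an independent Gaussian component of variance $1/(100s)$ unobserved. The success probability is then at most $C\sqrt s\,2^{-\Lambda}<1/2$.

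Next, take
\[
k=\max\{16,\lceil16\log s\rceil\},\qquad L=\big\lfloor\min\{sp/(2W),\ s/(2k)\}\big\rfloor .
\]
Then $L\le\omega$ and $L^{8/k}\le2$. If $L\ge C$, condition \eqref{eq:cond} holds and Theorem~\ref{thm:lower} gives $T^*\ge csL$. Otherwise we use $T^*\ge s$. In both cases,
\[
T^*\gtrsim s\big(1+\min\{sp/W,\ s/\log s\}\big).
\]
This is at least $cs\omega/\log s$, and at least $cs\omega$ when $W\ge p\log s$.

Finally, if $W\le p/\sqrt s$, take $k=16$ and $L=\lfloor s/32\rfloor$. If $L\ge C$, then $W\le spL^{-3/2}$ and \eqref{eq:cond} holds, so $T^*\ge cs^2$. For bounded $s$, the same bound follows from $T^*\ge s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:burn}]
\textbf{Upper bound.} Let $\Lambda=\lceil\log_2(pt/\sigma)\rceil$ and $b=W\Lambda$. Suppose the current estimate $\tilde\beta$ has error $E$. A \emph{gradient step} reads $m\ge C\log p$ fresh samples, forms
\[
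\bar\beta=\tilde\beta+\frac1m\sum_jx_j(y_j-x_j^\top\tilde\beta),
\]
and keeps the $s$ largest entries in absolute value. By Bernstein's inequality for sub-exponential variables,
\[
\|\bar\beta-\beta^*\|_\infty\le C(E+\sigma)\sqrt{\log p/m}
\]
with probability at least $1-p^{-7}$. After thresholding, the error vector is $2s$-sparse, and its entries are at most twice this bound. The new error is therefore at most $C(E+\sigma)\sqrt{s\log p/m}$. Rounding each summand to within $\sigma/(pt)$ changes only the constant, so the step needs $O(p)$ words. For $m=\lceil Cs\log p\rceil$, the new error is at most $(E+\sigma)/2$.

Let $n_0=\lceil Cs\log p\rceil$. If $b$ satisfies the condition of Proposition~\ref{prp:upper}, run the convex version of Algorithm 1 and then $O(\log p)$ gradient steps. If it does not, then $W\ge Cn_0$ implies $\Lambda\lesssim n_0p\log p/W$, and we run $O(\Lambda)$ gradient steps from zero. In both cases, the error is at most $2\sigma$ after $C(s+s^2p/W)\log^3p$ samples, with probability $1-O(1/p)$. If $t$ is at least twice this number, a last gradient step with $m=\lfloor t/2\rfloor$ gives the required rate.

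\textbf{Lower bound.} Put $t=t_0(W)$, and define $\Lambda$ by $2^{-\Lambda}=C_1\sigma\sqrt{s\log p/t}$. For sufficiently small $\sigma$, we have $\Lambda\ge Cs^2\log^2p$ and $\lceil\log_2(pt/\sigma)\rceil\le2\Lambda$. Simulating the noise shows that $t\ge T^*(2W\Lambda,\Lambda)$. Since $W\ge p$, Theorem~\ref{thm:main} gives $t\ge c(s+s^2p/W)/\log s$.
\end{proof}

\end{document}
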